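\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}

\begin{document}
\title{On Uniform Propagation of Chaos under Strong Inhibition,\\ with an application to balanced networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove time-uniform propagation of chaos for networks of scalar diffusions of Wilson-Cowan type, with additive noise and a global inhibitory feedback. The internal dynamics is a non-increasing drift which grows like an arbitrary positive power, and it need not dominate the interaction. Each neuron stays within $O(N^{-1/2})$ of its mean field copy in every $L^p$. The constant does not depend on the strength of the inhibition, provided that the input keeps the network out of saturation. Monotonicity cannot be dropped: for every non-monotone drift with the same growth, uniform propagation of chaos fails for some noise level, sigmoid, coupling, constant input and initial law. As an application we treat all-to-all networks of excitatory and inhibitory neurons in which inhibition is dominant, fast and unsaturated. We obtain a time-uniform estimate for all sufficiently strong couplings, including the balanced scaling with weights of order $N^{-1/2}$.
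\end{abstract}

\noindent\textbf{Keywords:} McKean-Vlasov equations, Uniform Propagation of Chaos, Neural Network, Inhibition, Balanced State, Renewal Equation.

\noindent\textbf{AMS Subject Classification:} 60K35, 60J60, 45D05, 92B20.

\section{Introduction}

We study the accuracy, over unbounded times, of the mean field description of a neural network whose coupling is strong. The network is
\begin{equation}\label{network}
X^j_t=X^j_0+\int_0^t\big(b_0(X^j_s)+F(s,m^N_s)\big)ds+\sigma W^j_t,\qquad m^N_s=\frac1N\sum_{k=1}^NS(X^k_s).
\end{equation}
The $W^j$ are independent Wiener processes, and the $X^j_0$ are i.i.d.\ and independent of them. The function $b_0$ is the internal dynamics, or leak, and $S$ is an increasing sigmoid. The feedback $F(t,m)$ is non-increasing in the population activity $m$. The main example is
\begin{equation}\label{linearfeedback}
F(t,m)=I(t)-Jm,\qquad J\ge0,
\end{equation}
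a network of Wilson-Cowan type \cite{WC} with input current $I$ and inhibitory weights $-J/N$. The limiting processes are
\begin{equation}\label{limit}
\bar X^j_t=X^j_0+\int_0^t\big(b_0(\bar X^j_s)+F(s,\bar m_s)\big)ds+\sigma W^j_t,\qquad \bar m_s=\E S(\bar X^j_s).
\end{equation}
The classical argument \cite{Sz} bounds $X^j_t-\bar X^j_t$ by $N^{-1/2}$ times a factor which is exponential in $Jt$.

Salhi, MacLaurin and Toumi \cite{SMT}, extending \cite{Ve}, removed the dependence on $t$ for a class of models whose leak may be sub-linear or super-linear. In their neural example the mean square error is $O(N^{-2/3})$. They allow general interaction kernels and multiplicative noise, but the leak has to dominate both. Some such hypothesis is needed for excitation. With a linear leak, the logistic sigmoid and $F=J(m-\frac12)$ for large $J$, the limit has two stable equilibria, whereas the finite network is ergodic. We show that for inhibition no domination is needed, and that the dependence on $J$ can be removed together with the dependence on $t$.

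A toy computation shows why the sign matters. Suppose that $b_0'\le-c<0$, and let $\Delta^j$ be the differences between two solutions of \eqref{network}--\eqref{linearfeedback} which have the same noises and different initial values. In the Euclidean norm inhibition is destabilizing: the symmetric part of the Jacobian has a positive eigenvalue of order $J$, unless all the $S'(X^k)$ are equal. Consider instead
\[
O_t=\max_j(\Delta^j_t)^++\max_j(\Delta^j_t)^-.
\]
If the differences take both signs, the feedback moves the largest and the smallest at the same speed, and it drops out of $\dot O_t$. If they all have one sign, it pushes them towards zero. Hence $\dot O_t\le-cO_t$ for every $J$. Two difficulties remain. A sub-linear leak, or one which is flat somewhere, provides no such $c$. Moreover a sampling error of order $N^{-1/2}$ in the activity acts as a force of order $JN^{-1/2}$, which need not be small.

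Earlier time-uniform results mostly rest on one of three hypotheses. The first is that the interaction is weak, as in \cite{Ve,SMT,DEGZ,LL} and in the neural models of \cite{To,CL}. The second is a gradient structure with a convex energy, in the displacement sense \cite{Ma,CGM} or in the linear sense \cite{DT,CRW}; see \cite{AL} for recent sharp rates. The third is the stability of the limiting equation. Spectral criteria for local stability, and the confinement of the particles over exponentially long times, are given in \cite{Co,CC}. For large $J$ and non-linear $S$, the system \eqref{network} satisfies neither of the first two hypotheses. When the leak is also non-linear, the limit is not Gaussian and its stability is part of the problem.

Independence of $J$ matters in neuroscience. In the theory of balanced networks \cite{VS}, the external input and the recurrent feedback are both very large and cancel to leading order. For all-to-all connections this corresponds to $J$ of order $\sqrt N$. Limits of such strongly coupled networks have been studied in \cite{MV,QT}, but we know of no time-uniform estimate for them.

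Our first result is the following. Its assumptions, listed in Section \ref{assumptions}, say that $b_0$ is non-increasing with power growth, that the initial law has an exponential moment, and that the input does not drive the sigmoid into saturation. The last two properties are measured by a constant $L$.

\begin{theorem}\label{main}
Let Assumptions \ref{standing}, \ref{monotone} and \ref{feedback} hold. For each $p\ge1$ there is a constant $C$, depending only on $p,b_0,S,\sigma$ and $L$, such that for all $N$ and $j$
\[
\sup_{t\ge0}\E\big|X^j_t-\bar X^j_t\big|^p\le CN^{-p/2}.
\]
In particular $C$ does not depend on the Lipschitz constant of $F$, nor on its regularity in time.
\end{theorem}

The second result is a converse. We write $\mathcal W_p$ for the Wasserstein distance.

\begin{theorem}\label{converse}
Let $b_0$ be as in Assumption \ref{standing}, and suppose that $b_0'(x_0)>0$ for some $x_0$. Then there exist $\sigma,\beta,J>0$ and $I\in\R$ with the following property. For $S(x)=(1+e^{-\beta(x-x_0)})^{-1}$ and $F=I-Jm$, equation \eqref{limit} has a stationary law $\mu$. If the $X^j_0$ have law $\mu$, then Assumptions \ref{standing} and \ref{feedback} hold, but
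\[
\limsup_{N\to\infty}\ \sup_{t\ge0}\ \mathcal W_1\big(\mathrm{Law}(X^1_t,X^2_t),\mu\otimes\mu\big)>0.
\]
\end{theorem}

Thus, among leaks of power growth, chaos propagates uniformly in every inhibitory network of this class if and only if the leak is monotone.

Our third result, Theorem \ref{balanced}, concerns an excitatory and an inhibitory population with a monotone leak and a coupling of strength $K$. If inhibition is dominant, fast and unsaturated, the mean square error is at most $C/N$ at all times and for all $K\ge K_0$, in particular for $K=\sqrt N$ and large $N$. We make no claim about intermediate $K$ for two populations. Unlike \cite{SMT}, we do not treat general kernels or general multiplicative noise.

The main step is to show that the time integral of the error in the feedback solves a renewal equation with a probability kernel. The coupling strength only sets the speed of its clock. Several ingredients have antecedents. Extremal coordinates were used by Grossberg \cite{Gr} for deterministic competitive networks, and bounds for Volterra equations with monotone kernels go back to Levin \cite{Le}. Theorem \ref{balanced} follows the pattern of high-gain feedback in control theory \cite{Is}. The proof of Theorem \ref{converse} uses the slit-plane argument for gain margins \cite{Ta}, and the passage from linear to non-linear instability of \cite{GS}; see \cite{HN} for the latter in mean field limits.

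Section \ref{assumptions} contains the assumptions. Theorems \ref{main} and \ref{converse} are proved in Sections \ref{proofmain} and \ref{proofconverse}, and Section \ref{application} gives the application.

\section{Assumptions}\label{assumptions}

\begin{assump}\label{standing}
The noise level $\sigma$ is positive. The leak $b_0$ is $C^1$, and there are $\alpha,c_0,C_0,L_0>0$ such that
\[
c_0|x|^{\alpha-1}\le-b_0'(x)\le C_0|x|^{\alpha-1}\qquad\text{for }|x|\ge L_0.
\]
The function $S:\R\to(0,1)$ is $C^1$, with $S'$ positive and bounded. The initial values satisfy $\E e^{|X^j_0|}\le L$.
\end{assump}

The leak is sub-linear for $\alpha<1$ and super-linear for $\alpha>1$. A constant initial value is allowed.

\begin{assump}\label{monotone}
For all $x\in\R$, $b_0'(x)\le0$.
\end{assump}

We do not ask for strict inequality, so that $b_0$ may be constant on the interval where the neurons spend most of their time.

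\begin{assump}\label{feedback}
The function $F:[0,\infty)\times[0,1]\to\R$ is bounded and measurable. It is non-increasing and Lipschitz in its second variable, uniformly in $t$. For all $t$,
\begin{equation}\label{unsaturated}
F(t,S(L))\le L\qquad\text{and}\qquad F(t,S(-L))\ge-L.
\end{equation}
\end{assump}

Only \eqref{unsaturated} is used quantitatively. Any given bounded $F$ satisfies it for some $L$. In the example \eqref{linearfeedback} it holds with the same $L$ for all $J\ge0$ if $I(t)=J\rho(t)+I_0(t)$, where $S(-L)\le\rho\le S(L)$ and $|I_0|\le L$. Since $b_0'$ is bounded above, the equations in this paper have unique strong solutions by standard arguments.

One kind of multiplicative noise is covered by a change of variable. Suppose that the feedback and the noise in \eqref{network} are both multiplied by $b_2(X^j)$, where $b_2$ is $C^2$ and lies between two positive constants. The bi-Lipschitz map $x\mapsto\int_0^xdy/b_2(y)$ restores the form \eqref{network}. Theorem \ref{main} then applies if the new leak $b_0/b_2-\sigma^2b_2'/2$ satisfies our assumptions.

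\section{Proof of Theorem \ref{main}}\label{proofmain}

Assumptions \ref{standing} and \ref{monotone} hold throughout this section. Brackets denote an average over neurons, as in $m^N_t=\av{S(X_t)}$, and $\|\cdot\|_p$ is the norm of $L^p(\Pp)$. For a process $f$ and an integer $n\ge0$ we put
\[
f^*_n=\sup_{t\in[n,n+1]}|f_t|,\qquad [f]_p=\sup_{n\ge0}\|f^*_n\|_p.
\]
The positive constants $C,c$ may change from line to line. They never depend on $N$, on time, or on the size of the inputs.

With Section \ref{application} in view, we allow one or two populations of $N$ neurons and arbitrary common inputs. Population $a$ obeys
\begin{equation}\label{general}
dX^{a,j}_t=\big(b_0(X^{a,j}_t)+u^a_t\big)dt+\sigma dW^{a,j}_t,
\end{equation}
where $u^a$ is bounded and progressively measurable. All initial values and noises are independent, and the initial values within a population have the same law. The processes $\bar X^{a,j}$ solve \eqref{general} with the same initial values and noises, but with bounded deterministic inputs $\bar u^a$.

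A large input moves all the neurons together. We remove this motion by subtracting a noiseless neuron. Let $\dot\xi^a=b_0(\xi^a)+u^a$ with $\xi^a_0=0$, and let $D^{a,j}=X^{a,j}-\xi^a$. Then
\begin{equation}\label{D}
dD^{a,j}_t=\big(b_0(\xi^a_t+D^{a,j}_t)-b_0(\xi^a_t)\big)dt+\sigma dW^{a,j}_t.
\end{equation}
Given $\Gamma\ge1$, we call $X$ \emph{$\Gamma$-confined} if there is a norm $\mathsf n$, with $\frac12|\cdot|_\infty\le\mathsf n\le2|\cdot|_\infty$, such that for almost every $t$
\begin{equation}\label{confined}
\mathsf n(\xi_t)\ge\Gamma\Big(1+\max_a\av{|D^a_t|}\Big)\quad\Longrightarrow\quad\frac d{dt}\mathsf n(\xi_t)\le-1.
\end{equation}
We define $\bar\xi$, $\bar D$ and the confinement of $\bar X$ in the same way, with $\E|\bar D^{a,j}_t|$ in place of the average.

\begin{proposition}\label{core}
Suppose that $X$ and $\bar X$ are $\Gamma$-confined. Fix a population, drop its index, and put $\Delta^j=X^j-\bar X^j$ and $v_t=\av{S(X_t)}-\E S(\bar X^j_t)$. For $p\ge2$,
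\begin{equation}\label{corebound}
\big[\av{|\Delta|}\big]_p+\big[\Delta^j\big]_{p/2}\le C\big(N^{-1/2}+[v]_p\big),
\end{equation}
where $C$ depends only on $p,b_0,S,\sigma,L$ and $\Gamma$. If $u-\bar u=-\theta v$ for a bounded measurable process $\theta\ge0$, then \eqref{corebound} holds without the term $[v]_p$.
\end{proposition}

The first statement says that the activity of a population determines its trajectories, whatever mechanism produces the input.

\begin{proof}[Proof of Theorem \ref{main}]
Take one population, $u_t=F(t,m^N_t)$ and $\bar u_t=F(t,\bar m_t)$. Suppose that $\xi_t\ge\Gamma(1+\av{|D_t|})$. By Markov's inequality, a fraction at least $1-2/\Gamma$ of the neurons lies above $\Gamma/2$. For large $\Gamma$ this gives $m^N_t\ge S(L)$, and so $\dot\xi_t\le b_0(\xi_t)+L\le-1$. Negative $\xi_t$ and the limiting processes are treated in the same way. Hence $X$ and $\bar X$ are $\Gamma$-confined, with $\Gamma$ depending only on $b_0,S,L$. Since $F(t,\cdot)$ is non-increasing, the last statement of Proposition \ref{core} applies. We use it with exponent $2p$.
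\end{proof}

To prove the proposition we bound each neuron in terms of its own noise. We omit the indices $a,j$ for the moment. Put $\omega_{-1}=|X_0|$ and $\omega_n=\sigma\osc_{[n,n+1]}W$ for $n\ge0$, where $\osc$ is the supremum minus the infimum. Fix $A$ such that $\E e^{\omega_n-A}\le\frac14$ for all $n$, and define
\[
R_{-1}=0,\qquad R_{n+1}=(R_n+\omega_n-A)^+,\qquad B_n=R_n+\omega_n+A.
\]
By induction $\E e^{R_n}\le\frac43$ and $\Pp(R_n>0)\le\frac13$. For $n\ge0$ we also define
\begin{align*}
\Lambda_t&=\max\Big(\bar\Lambda,\ \sup_{a,\,i\ge0}\big(3\Gamma\av{B^a_i}+1-|t-i|\big)\Big),\\
\mathcal E^j_n&=\Big\{R^j_n=0,\ \ \sup_{0\le s\le1}\big|\sigma(W^j_{n+s}-W^j_n)-Hs\big|\le1\Big\},\\
Z^j_{i,n}&=\exp\Big(-c_1\sum_{i\le l<n}\mathbf 1_{\mathcal E^j_l}\Big).
\end{align*}
The constants $\bar\Lambda,H,c_1$ are fixed in Lemmas \ref{confinement} and \ref{leak}. These, and the other two lemmas used below, are proved at the end of the section.

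\begin{proof}[Proof of Proposition \ref{core}]
Introduce the slopes
\begin{equation}\label{slopes}
\ell^j_t=-\int_0^1b_0'(\bar X^j_t+z\Delta^j_t)dz\ge0,\qquad g^j_t=\int_0^1S'(\bar X^j_t+z\Delta^j_t)dz>0,
\end{equation}
and the sampling error $\varepsilon_t=\av{S(\bar X_t)}-\E S(\bar X^j_t)$. The noises cancel, so that
\begin{equation}\label{error}
\dot\Delta^j=-\ell^j\Delta^j+u-\bar u,\qquad v=\av{g\Delta}+\varepsilon.
\end{equation}
In both cases of the proposition we may write
\begin{equation}\label{theta}
u-\bar u=-\theta(v-e),\qquad \theta\ge0\text{ bounded},\qquad|e|\le\hat e.
\end{equation}
In the second case $\hat e=0$. In the first we take $\theta=N(1+|u-\bar u|)$ and $\hat e=|v|+1/N$. By Lemma \ref{sampling}, $[\varepsilon]_p\le CN^{-1/2}$.

\emph{Step 1: a good event.} We estimate $\Delta$ on $[n_1,n_1+1]$, where $n_1$ is an integer. Let $n_0=(n_1-N)^+$ and $q=2p+2$. Since $Z^j_{i,n}\le1$, Lemma \ref{leak} gives $\gamma>0$ such that
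\begin{equation}\label{Zq}
\|Z^j_{i,n}\|_q\le Ce^{-2\gamma(n-i)}.
\end{equation}
Let $\mathcal J_n$ be the set of those $j$ for which $\mathcal E^j_n$ occurs and $\omega^j_{n+1},\omega^j_{n+2}\le A$. Each $j$ belongs to it independently, with probability bounded below. Let $\mathcal G$ be the event that, for all $n_0\le n\le n_1$,
\[
\Lambda^*_n=\bar\Lambda,\qquad|\mathcal J_n|\ge cN,\qquad\sum_{i=0}^ne^{\gamma(n-i)}\av{Z_{i,n}}\le C.
\]
The last two conditions concern averages of i.i.d.\ variables which are bounded in $L^q$. For suitable $c$ and $C$, the Marcinkiewicz-Zygmund inequality and Lemma \ref{confinement} therefore give
\[
\Pp(\mathcal G^c)\le CN^{1-q/2}=CN^{-p}.
\]
By Lemma \ref{confinement}, $[\Delta^j]_{2p}$ and $[\av{|\Delta|}]_{2p}$ are bounded. Hence $\mathcal G^c$ contributes at most $CN^{-1/2}$ to the norms in \eqref{corebound}. From now on we work on $\mathcal G$, with $t\in[n_0,n_1+1]$.

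If $j\in\mathcal J_n$, then $B^j_n,B^j_{n+1},B^j_{n+2}\le C$. By Lemma \ref{confinement}, $|X^j_t|$ and $|\bar X^j_t|$ are then bounded for $t\in[n,n+3]$. Together with Lemma \ref{leak} this gives
\begin{equation}\label{goodneurons}
g^j_t\ge c\ \text{ and }\ \ell^j_t\le C\ \text{ for }t\in[n,n+3],\qquad\int_n^{n+1}\ell^j_rdr\ge c_1.
\end{equation}
In particular $c\le\av{g_t}\le C$. Put $\Phi^j_{r,t}=\exp(-\int_r^t\ell^j)$. For every $j$, Lemma \ref{leak} gives
\begin{equation}\label{PhiZ}
\Phi^j_{r,t}\le Z^j_{\lceil r\rceil,n}\qquad\text{for }n_0\le r\le t,\ t\in[n,n+1].
\end{equation}
It follows that $\av{\Phi_{r,t}}\le Ce^{-\gamma(t-r)}$.

\emph{Step 2: the renewal equation.} Let $U_t=\int_{n_0}^t(u_r-\bar u_r)dr$, and $U_t=0$ for $t\le n_0$. We solve \eqref{error} and integrate by parts:
\begin{equation}\label{representation}
\Delta^j_t=\Phi^j_{n_0,t}\Delta^j_{n_0}+\int(U_t-U_r)\,p^j_t(dr),
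\end{equation}
where
\[
p^j_t(dr)=\Phi^j_{n_0,t}\,\delta_{n_0}(dr)+\ell^j_r\Phi^j_{r,t}\mathbf 1_{[n_0,t]}(r)dr.
\]
Because $\ell^j\ge0$, this is a \emph{probability} measure, with distribution function $r\mapsto\Phi^j_{r,t}$ on $[n_0,t]$. Hence $\pi_t=\av{g_tp_t}/\av{g_t}$ is a probability measure too. Substituting \eqref{representation} into \eqref{error} and \eqref{theta}, we find
\begin{equation}\label{renewaleq}
\dot U_t=\lambda_t\big(\pi_t(U)+\eta_t-U_t\big),
\end{equation}
with
\[
\lambda_t=\theta_t\av{g_t},\qquad\eta_t=\frac{e_t-\varepsilon_t-\av{g_t\Phi_{n_0,t}\Delta_{n_0}}}{\av{g_t}}.
\]
The strength of the feedback appears only in $\lambda$.

We check the hypotheses of Lemma \ref{renewal}, with the origin of time at $n_0$. First, $\pi_t((-\infty,r])\le C\av{\Phi_{r,t}}\le Ce^{-\gamma(t-r)}$ for $n_0\le r\le t$. Next, if $n>n_0$ and $t\in[n,n+2]$, then \eqref{goodneurons} gives
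\[
\pi_t(dr)\ge\frac cN\sum_{j\in\mathcal J_{n-1}}\ell^j_r\mathbf 1_{[n-1,n]}(r)dr.
\]
The right side does not depend on $t$, and its mass is bounded below. For $t\in[n_0,n_0+2]$ we have $\pi_t\ge c\,\delta_{n_0}$, using the neurons of $\mathcal J_{n_0}$. Writing $M=\max_j|\Delta^j_{n_0}|$, the lemma yields
\begin{equation}\label{oscU}
\osc_{[n,n+1]}U\le C\sum_{i=n_0}^ne^{-c(n-i)}\big(\hat e^*_i+\varepsilon^*_i\big)+Ce^{-c(n-n_0)}M.
\end{equation}

\emph{Step 3: conclusion.} By \eqref{representation} and \eqref{PhiZ},
\begin{equation}\label{last}
(\Delta^j)^*_{n_1}\le Z^j_{n_0,n_1}M+\sum_{n=n_0}^{n_1}Z^j_{n+1,n_1}\osc_{[n,n+1]}U.
\end{equation}
If $n_0=0$ then $M=0$. Otherwise $n_1-n_0=N$ and $\|M\|_p\le CN$, so the terms containing $M$ will contribute at most $CNe^{-cN}$.

We average \eqref{last} over $j$, use $\av{Z_{i,n_1}}\le Ce^{-\gamma(n_1-i)}$, and insert \eqref{oscU}. This bounds $\av{|\Delta|}^*_{n_1}\mathbf 1_{\mathcal G}$ in $L^p$ by $C(N^{-1/2}+[\hat e]_p)$. For a single $j$, H\"older's inequality and \eqref{Zq} give the same bound in $L^{p/2}$.
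\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, let $\bar\mu_t$ be the law of $\bar X^j_t$. For all $l\le N$,
\[
\sup_{t\ge0}\mathcal W_2\big(\mathrm{Law}(X^1_t,\dots,X^l_t),\bar\mu_t^{\otimes l}\big)\le C\sqrt{l/N}.
\]
\end{corollary}
\begin{proof}
The $\bar X^j$ are independent. Sum the estimate of Theorem \ref{main} for $p=2$ over $j\le l$.
\end{proof}

It remains to prove the four lemmas. In the first three, $X$ and $\bar X$ are $\Gamma$-confined.

\begin{lemma}\label{confinement}
The constant $\bar\Lambda$ can be chosen so that, for $t\in[n,n+1]$,
\begin{align*}
|\xi^a_t|&\le2\Lambda_t,&|D^{a,j}_t|&\le\Lambda_t+B^{a,j}_n,\\
|\bar\xi^a_t|&\le2\bar\Lambda,&|\bar D^{a,j}_t|&\le\bar\Lambda+B^{a,j}_n.
\end{align*}
Moreover $[\Lambda]_q\le C_q$ and $\Pp(\Lambda^*_n>\bar\Lambda)\le C_qN^{-q}$ for every $q\ge1$.
\end{lemma}
\begin{proof}
Take $\bar\Lambda\ge3\Gamma(1+\sup_{a,n}\E B^{a,j}_n)+1$. The $B_n$ have bounded moments of all orders, so the Marcinkiewicz-Zygmund inequality gives, for $x\ge0$,
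\[
\Pp(\Lambda^*_n>\bar\Lambda+x)\le C_qN^{-q}\sum_i(1+x+|i-n|)^{-2q}.
\]
This proves the last assertion. Note that $\Lambda$ is $1$-Lipschitz and that $\Lambda_t\ge3\Gamma\av{B^a_n}$ on $[n,n+1]$.

Let $\epsilon=1/(3\Gamma)$. An interval of length $\epsilon y$ in $[-5y,5y]$ has at least half of its length in $\{|x|\ge\epsilon y/4\}$. Hence $b_0$ decreases by at least $cy^\alpha$ across it when $y$ is large. We enlarge $\bar\Lambda$ so that this decrease is at least $A+1$ for all $y\ge\bar\Lambda$.

We argue pathwise, up to the first time $\tau$ at which $\mathsf n(\xi)=2\Lambda$. Before $\tau$, whenever $|D_t|\ge\epsilon\Lambda_t$ the drift in \eqref{D} points towards zero and has size at least $A+1$. Suppose that $|D_t|>\epsilon\Lambda_t$ with $t\in[n,n+1]$, and let $r$ be the last earlier time at which $|D_r|\le\epsilon\Lambda_r$. Then
\[
|D_t|\le\epsilon\Lambda_r-(A+1)(t-r)+\sigma|W_t-W_r|\le\epsilon\Lambda_t+B_n,
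\]
because $\sum_{l=i}^{n-1}(\omega_l-A)\le R_n$ for every $i\ge-1$. If there is no such $r$, the same inequality with $i=-1$ gives $|D_t|\le B_n$. Averaging over $j$, we obtain
\[
\Gamma\big(1+\av{|D^a_t|}\big)\le\Gamma+\tfrac23\Lambda_t\le\Lambda_t.
\]
By \eqref{confined}, $\mathsf n(\xi)$ decreases at speed at least $1$ whenever it exceeds $\Lambda$. Since $\xi_0=0$ and $\Lambda$ is $1$-Lipschitz, $\mathsf n(\xi)\le\Lambda$ up to time $\tau$. Hence $\tau=\infty$. For $\bar X$ we repeat the argument with the constant barrier $\bar\Lambda$, taking expectations in place of averages.
\end{proof}

\begin{lemma}\label{leak}
The constants $H,c_1>0$ can be chosen so that $\int_n^{n+1}\ell^j_rdr\ge c_1$ on $\mathcal E^j_n\cap\{\Lambda^*_n=\bar\Lambda\}$, where $\ell^j$ is given by \eqref{slopes}. Moreover $\Pp(\mathcal E^j_n)\ge c$ and $\E Z^j_{i,n}\le Ce^{-c(n-i)}$.
\end{lemma}
\begin{proof}
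Let $h=L_0+2\bar\Lambda+2$. While $\bar D\le h$, its drift is at least $-C_1:=b_0(2\bar\Lambda+h)-b_0(-2\bar\Lambda)$. Put $H=C_1+2(h+\bar\Lambda+2A+2)$.

On $\mathcal E_n$ we have $R_n=0$, so $|\bar D_n|\le\bar\Lambda+2A$ by Lemma \ref{confinement}. The noise then carries $\bar D$ to the level $h$ by time $n+\frac12$, and keeps it above $h-2$ until time $n+1$. Thus $\bar X_r\ge L_0$ on $[n+\frac12,n+1]$. On $\mathcal E_n\cap\{\Lambda^*_n=\bar\Lambda\}$, both $|X_r|$ and $|\bar X_r|$ are also bounded on this interval. The slope $\ell$ is a continuous function of $(X_r,\bar X_r)$ which is positive when $\bar X_r\ge L_0$. The first claim follows by compactness.

The condition on $W$ in $\mathcal E_n$ has a probability $p_0>0$ and is independent of $R_n$. Hence $\Pp(\mathcal E_n)\ge2p_0/3$. Let $\epsilon=(1-e^{-c_1})p_0$ and $\psi(x)=1+\epsilon e^x\mathbf 1_{x>0}$. The conditional expectation of $\psi(R_{n+1})\exp(-c_1\mathbf 1_{\mathcal E_n})$ given the past is at most $1+\frac\epsilon4e^{R_n}$ if $R_n>0$, and at most $1-\frac{3\epsilon}4$ if $R_n=0$. In both cases it is at most $(1-c)\psi(R_n)$. Iterating, and using $\psi\ge1$ and $\E\psi(R_i)\le C$, gives the last claim.
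\end{proof}

\begin{lemma}\label{sampling}
If $\varphi$ is bounded and Lipschitz, then $\big[\av{\varphi(\bar X)}-\E\varphi(\bar X^j)\big]_p\le CN^{-1/2}$.
\end{lemma}
\begin{proof}
We have no control on the regularity of $\bar\xi$, so we treat its value as a parameter. Let
\[
Y(z,t)=\av{\varphi(z+\bar D_t)}-\E\varphi(z+\bar D^j_t),\qquad|z|\le2\bar\Lambda,\quad t\in[n,n+1].
\]
By \eqref{D} and Lemma \ref{confinement}, $\|\bar D_t-\bar D_s\|_q\le C_q|t-s|^{1/2}$ on this interval. The Marcinkiewicz-Zygmund inequality gives $\|Y(z,t)\|_q\le C_qN^{-1/2}$ and
\[
\|Y(z,t)-Y(z',s)\|_q\le C_qN^{-1/2}\big(|z-z'|+|t-s|^{1/2}\big).
\]
Kolmogorov's criterion with large $q$ gives $\|\sup|Y|\|_q\le C_qN^{-1/2}$. We then take $z=\bar\xi_t$.
\end{proof}

The last lemma is deterministic. Its constants do not depend on $\lambda$, which is what makes Theorem \ref{main} uniform in the coupling.

\begin{lemma}\label{renewal}
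Let $T$ be a positive integer. Let $U$ be absolutely continuous, vanish on $(-\infty,0]$, and satisfy \eqref{renewaleq} almost everywhere on $[0,T]$. Here $\lambda\ge0$ and $\eta$ are bounded and measurable, and $\pi_t$ is a probability kernel supported in $(-\infty,t]$. Assume that there are $C_2,c_2,\gamma>0$ such that:
\begin{itemize}
\item[(a)] $\pi_t((-\infty,r])\le C_2e^{-\gamma(t-r)}$ for all $r\le t$;
\item[(b)] for each integer $0\le n<T$ there is a probability measure $\nu_n$ on $[n-1,n]$ with $\pi_t\ge c_2\nu_n$ for all $t\in[n,n+2]\cap[0,T]$.
\end{itemize}
Then, with $C$ and $c$ depending only on $C_2,c_2,\gamma$,
\[
\osc_{[n,n+1]}U\le C\sum_{i=0}^ne^{-c(n-i)}\eta^*_i\qquad\text{for }0\le n<T.
\]
\end{lemma}
\begin{proof}
Consider a particle which moves to the left at unit speed and which, at rate $\lambda_t$, jumps from its position $t$ to a point with law $\pi_t$. For a starting point $t\le n+1$, let $Q_n(t,\cdot)$ be the law of its first position in $(-\infty,n]$. By (b), each jump from $(n,n+1]$ ends this passage with probability at least $c_2$. The expected number of jumps is therefore at most $1/c_2$. The generator of the particle maps $U$ to $-\lambda\eta$, and the integral of $\lambda$ along the path has the same expectation as the number of jumps. Dynkin's formula gives
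\begin{equation}\label{dynkin}
|U_t-Q_nU(t)|\le\eta^*_n/c_2\qquad\text{for }t\le n+1.
\end{equation}

Let $V_n(r)=e^{\gamma(n-r)/2}$ for $r\le n$. By (a) and the bound on the number of jumps, $Q_nV_n\le e^{-\gamma/2}V_{n+1}+C$. For an integer $k\ge2$, the kernel $Q=Q_{n+k-1}\cdots Q_n$ thus satisfies
\begin{equation}\label{drift}
QV_n\le e^{-\gamma k/2}V_{n+k}+C_3,
\end{equation}
where $C_3$ does not depend on $k$.

We claim that there is a probability measure $\nu$ such that
\begin{equation}\label{minorization}
Q(t,\cdot)\ge e^{-1}c_2^k\,\nu\qquad\text{for all }t\in[n+1,n+k].
\end{equation}
For $t\in[i,i+1]$ we have $Q_i(t,[i-1,i])\ge c_2$: either the particle reaches $i$ without jumping, or (b) applies to its first jump. So the particle visits $[n+1,n+2]$ with probability at least $c_2^{k-2}$. From there we distinguish two cases.
\begin{itemize}
\item If $\int_n^{n+1}\lambda\ge1$, the particle jumps before reaching $n$ with probability at least $1-e^{-1}$. By (b) we may take $\nu=\nu_n$.
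\item If $\int_n^{n+1}\lambda<1$, the particle enters $[n,n+1]$ with probability at least $c_2$. It then reaches $n$ without jumping with probability at least $e^{-1}$. We may take $\nu=\delta_n$.
\end{itemize}
This proves \eqref{minorization}.

We use Harris' theorem in the form of \cite{HM}. Suppose that a Markov kernel satisfies $QV\le\kappa V+C_3$ with $\kappa<1$, and that $Q(x,\cdot)\ge\epsilon\nu$ on $\{V\le R\}$, where $R>2C_3/(1-\kappa)$. Then there are $b>0$ and $\bar\kappa<1$, depending only on $\kappa,C_3,\epsilon,R$, such that $Q$ contracts the seminorm
\[
\sup_{x,y}\frac{|\varphi(x)-\varphi(y)|}{2+bV(x)+bV(y)}
\]
by the factor $\bar\kappa$. We identify the half-lines $(-\infty,n+k]$ and $(-\infty,n]$ by translation. By \eqref{drift} and \eqref{minorization} the theorem applies with $R=e^{\gamma(k-1)/2}$, once $k$ is fixed large enough.

Let $o_n$ be this seminorm of the restriction of $U$ to $(-\infty,n]$, with the weight $V_n$. By \eqref{dynkin},
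\[
o_{n+k}\le\bar\kappa\,o_n+C\sum_{i=n}^{n+k-1}\eta^*_i,
\]
and $o_n\le C\sum_{i<n}\eta^*_i$ for $n<k$. We iterate, and use $\osc_{[n,n+1]}U\le Co_{n+1}$.
\end{proof}

\section{Proof of Theorem \ref{converse}}\label{proofconverse}

We place the threshold of a steep sigmoid at $x_0$, where a neuron is unstable. The population then responds to an input more strongly after a delay than it does at once, and this makes the inhibitory loop unstable.

\emph{Step 1: an unstable mode.} Put $a=b_0'(x_0)>0$, $B=\sup b_0'<\infty$ and $u_*=-b_0(x_0)$. Let $P_t$ be the semigroup of
\[
dY=(b_0(Y)+u_*)dt+\sigma dW.
\]
It is reversible for a probability measure $\mu$ whose density is bounded, positive and continuous, with tails bounded by $Ce^{-c|x|^{1+\alpha}}$. The derivative of the flow is $\exp\int_0^tb_0'(Y_s)ds\le e^{Bt}$. The Bismut-Elworthy-Li formula therefore gives, for bounded continuous $\varphi$,
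\begin{equation}\label{bismut}
\|(P_t\varphi)'\|_\infty\le C(1+t^{-1/2})\|\varphi\|_\infty.
\end{equation}
Let $\varphi_t=(P_tS)'$ and $k(t)=\mu(\varphi_t)$. Differentiating the flow for $t\le1$, and using \eqref{bismut} for $t\ge1$, we have $0<\varphi_t\le C$. By reversibility,
\begin{equation}\label{kernel}
k(t)=\E_\mu\Big[S'(Y_t)e^{\int_0^tb_0'(Y_s)ds}\Big]=\int S'(y)\,\E_y\Big[e^{\int_0^tb_0'(Y_s)ds}\Big]\mu(dy).
\end{equation}
The Laplace transform $\hat k$ is holomorphic and non-constant on $\{\operatorname{Re}z>0\}$. We claim that, for suitable $\sigma$ and $\beta$, it takes a negative real value there.

Suppose that it does not. By the open mapping theorem it omits $(-\infty,0]$, so its principal square root has a positive real part. Harnack's inequality in the half-plane gives $\hat k(x)\le(x'/x)^2\hat k(x')$ for $0<x<x'$. By \eqref{kernel}, $\hat k(B+1)\le k(0)$. Hence
\begin{equation}\label{harnack}
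\hat k(a/2)/k(0)\le4(B+1)^2/a^2.
\end{equation}
As $\beta\to\infty$, the probability measure $S'\mu/k(0)$ converges to $\delta_{x_0}$. As $\sigma\to0$, we have $\E_{x_0}\exp\int_0^tb_0'(Y_s)ds\to e^{at}$, since $x_0$ is a zero of the drift. By Fatou's lemma the left side of \eqref{harnack} becomes arbitrarily large if we take first $\sigma$ small and then $\beta$ large. This proves the claim.

Fix such $\sigma$ and $\beta$. Choose $J>0$ and $z_0$ with $\operatorname{Re}z_0>0$ and $1+J\hat k(z_0)=0$, and put $I=u_*+J\mu(S)$. Then $\mu$ is stationary for \eqref{limit}. Assumptions \ref{standing} and \ref{feedback} hold for large $L$. The remaining constants in this section may depend on these choices.

Let $v_t=m^N_t-\mu(S)$. We suppose that
\begin{equation}\label{contradict}
\sup_{t\ge0}\E|v_t|\longrightarrow0\qquad\text{as }N\to\infty,
\end{equation}
and derive a contradiction. This suffices, because
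\[
\E v_t^2=\E\big[(S(X^1_t)-\mu(S))(S(X^2_t)-\mu(S))\big]+O(1/N).
\]

\emph{Step 2: growth of the linearized fluctuation.} The drift of each neuron is $b_0+u_*-Jv_t$. For bounded continuous $\varphi$, It\^o's formula applied to $P_{t-s}\varphi(X^j_s)$ gives
\begin{equation}\label{mild}
\av{\varphi(X_t)}-\mu(\varphi)=f_t(\varphi)-J\int_0^t\av{(P_{t-s}\varphi)'(X_s)}v_sds,
\end{equation}
where
\[
f_t(\varphi)=\frac1N\sum_j\Big(P_t\varphi(X^j_0)-\mu(\varphi)+\sigma\int_0^t(P_{t-s}\varphi)'(X^j_s)dW^j_s\Big).
\]
The summands are centered and orthogonal. By It\^o's formula for one neuron and \eqref{bismut}, each is bounded by $C(1+t)\|\varphi\|_\infty$. Using also the Burkholder-Davis-Gundy inequality when $\varphi=S$, we obtain
\begin{equation}\label{fbounds}
\|f_t(\varphi)\|_2\le\frac{C(1+t)}{\sqrt N}\|\varphi\|_\infty,\qquad\|f_t(S)\|_4\le\frac{C(1+t)}{\sqrt N}.
\end{equation}
Write $*$ for convolution on $[0,\infty)$, and let $\kappa$ solve $\kappa+Jk*\kappa=Jk$. For $\varphi=S$, equation \eqref{mild} reads $v+Jk*v=f(S)-\mathcal R$, where
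\[
\mathcal R_t=J\int_0^t\big(\av{\varphi_{t-s}(X_s)}-k(t-s)\big)v_sds.
\]
Hence
\begin{equation}\label{split}
v=v^0-\mathcal R+\kappa*\mathcal R,\qquad v^0=f(S)-\kappa*f(S).
\end{equation}

Put $\Theta(t)=(1+\int_0^t\kappa^2)^{1/2}$, and define $\lambda$ by $10\lambda=\limsup_{t\to\infty}t^{-1}\log\Theta(t)$. It is finite by Gronwall's lemma. It is positive, since otherwise the identity $\hat\kappa(1+J\hat k)=J\hat k$ would hold at $z_0$. As $k$ is bounded, $|\kappa(t)|\le Ce^{11\lambda t}$.

The function $e^{-9\lambda t}\Theta(t)$ is unbounded. We may therefore let $T\to\infty$ along times at which it reaches a new maximum, so that
\begin{equation}\label{record}
1\le\Theta(t)\le\Theta(T)e^{-9\lambda(T-t)}\qquad\text{for }0\le t\le T.
\end{equation}
For a small $\delta>0$ take $N=\lceil\Theta(T)^2/\delta^2\rceil$. The constants below do not depend on $\delta$ or $T$. The integral of $|\kappa|$ over any interval of length at most one in $[0,t]$ is at most $\Theta(t)$. So \eqref{fbounds} and \eqref{record} give
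\begin{equation}\label{upper}
\|v^0_t\|_4\le C\delta e^{-9\lambda(T-t)}\qquad\text{for }t\le T.
\end{equation}

For a lower bound, put $\psi_t=\varphi_t-\int_0^t\kappa(t-r)\varphi_rdr$. The part of $v^0_T$ which is a stochastic integral equals $\sigma N^{-1}\sum_j\int_0^T\psi_{T-s}(X^j_s)dW^j_s$. Therefore
\[
N\,\E(v^0_T)^2\ge\sigma^2\int_0^T\big(\E\psi_{T-s}(X^1_s)\big)^2ds.
\]
We have $\mu(\psi_t)=\kappa(t)/J$, and $\|\psi_{T-s}\|_\infty\le C\Theta(T)e^{-9\lambda s}$ by \eqref{record}. Taking expectations in \eqref{mild},
\[
\big|\E\psi_{T-s}(X^1_s)-\kappa(T-s)/J\big|\le C\Theta(T)e^{-9\lambda s}(1+s)\sup_r\E|v_r|.
\]
By \eqref{contradict} the right side is $o(\Theta(T))$ in $L^2(ds)$. Thus $\|v^0_T\|_2\ge c\delta$ for large $T$. The Paley-Zygmund inequality and \eqref{upper} now give
\begin{equation}\label{lower}
\Pp(|v^0_T|\ge c\delta)\ge c.
\end{equation}

\emph{Step 3: the non-linear terms.} For a path $w$ and $t\le T$ put
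\[
\mathcal N_t(w)=\Big(\int_0^te^{16\lambda(T-s)}w_s^2ds\Big)^{1/2}.
\]
Convolution with $1+t^{-1/2}$ is bounded for these norms. We apply \eqref{mild} to the function $\varphi_{t-s}$ at time $s$, and use \eqref{bismut} and the Cauchy-Schwarz inequality. This gives
\[
|\mathcal R_t|\le Ce^{-16\lambda(T-t)}\mathcal N_t(v)\big(\mathcal N_t(v)+\chi_t\big),\qquad\chi_t=\mathcal N_t\big(s\mapsto f_s(\varphi_{t-s})\big).
\]
Since $|\kappa(t)|\le Ce^{11\lambda t}$, it follows from \eqref{split} that
\begin{equation}\label{remainder}
|v_t-v^0_t|\le Ce^{-16\lambda(T-t)}\mathcal N_t(v)\big(\mathcal N_t(v)+\tilde\chi_t\big),
\end{equation}
where $\tilde\chi_t=\chi_t+\int_0^te^{-5\lambda(t-s)}\chi_sds$. By \eqref{fbounds} and \eqref{record},
\[
\sup_{t\le T}\|\tilde\chi_t\|_2\le Ce^{8\lambda T}N^{-1/2}\le Ce^{-\lambda T}.
\]
Hence $\zeta=\tilde\chi_T+(\int_0^Te^{-16\lambda(T-s)}\tilde\chi_s^2ds)^{1/2}$ tends to zero in probability. From \eqref{remainder},
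\[
\mathcal N_t(v)\le\mathcal N_T(v^0)+C\mathcal N_t(v)\big(\mathcal N_t(v)+\zeta\big)\qquad\text{for }t\le T.
\]
By \eqref{upper}, the event $\{\mathcal N_T(v^0)\le\delta^{3/4},\ \zeta\le\delta^{3/4}\}$ has probability at least $1-C\delta^{1/2}-o(1)$. On this event, for small $\delta$, the continuous function $\mathcal N_t(v)$ cannot reach $2\delta^{3/4}$. Then \eqref{remainder} gives $|v_T-v^0_T|\le C\delta^{3/2}$.

Comparing with \eqref{lower} and fixing $\delta$ small, we find that $\E|v_T|$ is bounded below along our sequence. This contradicts \eqref{contradict}. \qed

\section{Application}\label{application}

We consider an excitatory population, $a=1$, and an inhibitory population, $a=2$. They obey \eqref{general} with the logistic sigmoid $S(x)=(1+e^{-x})^{-1}$ and the inputs
\begin{equation}\label{EI}
\begin{split}
u^1_t&=K\big(J_{11}m^1_t-J_{12}m^2_t+I_1(t)\big),\\
u^2_t&=KG\big(J_{21}m^1_t-J_{22}m^2_t+I_2(t)\big),
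\end{split}
\end{equation}
where $m^a_t=\av{S(X^a_t)}$. The parameter $K$ is the overall coupling strength, and $G$ measures how much faster the inhibitory neurons respond to their input. The choice $K=\sqrt N$ gives synaptic weights of order $N^{-1/2}$. The mean field processes $\bar X^{a,j}$ are obtained by replacing $m^a_t$ with $\bar m^a_t=\E S(\bar X^{a,j}_t)$.

\begin{assump}\label{EIassumption}
The $J_{ab}$ are positive, $J_{12}J_{21}>J_{11}J_{22}$, and $I_1,I_2$ are Lipschitz. Let $\rho_t=(\rho^1_t,\rho^2_t)$ be the pair of activities for which both inputs in \eqref{EI} vanish. There is $\delta>0$ such that, for all $t\ge0$ and $m\in[0,1]$,
\[
\delta\le\rho^1_t\le1-\delta,\qquad\delta\le\frac{J_{21}m+I_2(t)}{J_{22}}\le1-\delta.
\]
\end{assump}

The inequality between the weights says that inhibition dominates recurrent excitation. The last condition says that the inhibitory population can balance any excitatory activity without saturating. An example is $J_{11}=J_{21}=1$, $J_{12}=4$, $J_{22}=2$, $I_2=\frac12$, with $I_1$ any Lipschitz function taking values in $[\frac54,\frac74]$.

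\begin{theorem}\label{balanced}
Let Assumptions \ref{standing}, \ref{monotone} and \ref{EIassumption} hold. There is $G_0$ such that, for each $G\ge G_0$, there are $K_0$ and $C$ with the following properties for all $K\ge K_0$ and all $N,a,j$.
\begin{itemize}
\item[(i)] We have $\sup_{t\ge0}\E|X^{a,j}_t-\bar X^{a,j}_t|^2\le C/N$.
\item[(ii)] Suppose also that $\E S(X^{a,j}_0)=\rho^a_0$ for $a=1,2$. Then there is a unique solution $Y^{a,j}$ of \eqref{general}, with the same initial values and noises and with a bounded deterministic input, such that $\E S(Y^{a,j}_t)=\rho^a_t$ for all $t$. It satisfies
\[
\sup_{t\ge0}\E|X^{a,j}_t-Y^{a,j}_t|^2\le C\big(N^{-1}+K^{-2}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We take $K\ge1$. The inputs can be written as
\[
u_t=K\mathbf J(m_t-\rho_t),\qquad\mathbf J=\begin{pmatrix}J_{11}&-J_{12}\\GJ_{21}&-GJ_{22}\end{pmatrix}.
\]
Put $J_*=J_{12}J_{21}/J_{22}-J_{11}>0$.

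\emph{Step 1: confinement.} Let $\tau=J_{12}/(GJ_{22})$, which is at most $\frac12$ for large $G$. Put $\zeta=\xi^1-\tau\xi^2$ and $\mathsf n(\xi)=\max(|\zeta|,|\xi^2|)$. Then
\[
\dot\zeta=b_0(\xi^1)-\tau b_0(\xi^2)-KJ_*(m^1-\rho^1).
\]
Suppose that the left-hand condition in \eqref{confined} holds, with $\Gamma$ large.

If $\mathsf n(\xi)=|\xi^2|$, Markov's inequality shows that $m^2\ge1-\delta$ when $\xi^2>0$, and $m^2\le\delta$ when $\xi^2<0$. So $\xi^2u^2\le0$, and the leak gives $\frac d{dt}|\xi^2|\le-1$.

If $\mathsf n(\xi)=|\zeta|$, then $\xi^1$ has the sign of $\zeta$ and $|\xi^1|\ge|\zeta|/2$. In the same way $\zeta(m^1-\rho^1)\ge0$. Hence $\frac d{dt}|\zeta|\le-(c-C\tau)|\zeta|^\alpha\le-1$ for large $G$.

Thus $X$, and likewise $\bar X$, is $\Gamma$-confined, with $\Gamma$ independent of $K$ and of large $G$. By Lemma \ref{confinement}, $\av{|X^a_t|}\le C$ whenever $\Lambda_t=\bar\Lambda$. At such times the gains $d^a_t=\av{S'(X^a_t)}$ lie in $[c_3,1]$, with $c_3>0$ independent of $K$ and $G$. We may assume the same for $\bar d^a_t=\E S'(\bar X^{a,j}_t)$ at all times.

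\emph{Step 2: the fast dynamics.} For $w\in\R^2$ put $y=J_{22}w^2-J_{21}w^1$ and $|w|_\circ^2=|w^1|^2+|y|^2$. Along $\dot w=\mathrm{diag}(d)\mathbf Jw$ we have
\[
\dot w^1=-d^1\Big(J_*w^1+\frac{J_{12}}{J_{22}}y\Big),\qquad\dot y=-GJ_{22}d^2y-J_{21}\dot w^1.
\]
By Young's inequality there is $G_0$ such that, for $G\ge G_0$ and all $d\in[c_3,1]^2$,
\begin{equation}\label{dissipative}
\big(w,\mathrm{diag}(d)\mathbf Jw\big)_\circ\le-c|w|_\circ^2.
\end{equation}
We fix such a $G$, on which the constants may now depend.

The functions $S'$ and $\mathcal AS=b_0S'+\frac12\sigma^2S''$ are bounded and Lipschitz. By It\^o's formula,
\[
\frac d{dt}(\bar m-\rho)=K\,\mathrm{diag}(\bar d)\mathbf J(\bar m-\rho)+O(1).
\]
Therefore
\begin{equation}\label{ubar}
K|\bar m_t-\rho_t|+|\bar u_t|\le C+CKe^{-cKt}|\bar m_0-\rho_0|.
\end{equation}
The fluctuation $v=m-\bar m$ satisfies
\[
dv=\big(K\,\mathrm{diag}(d)\mathbf Jv+f\big)dt+dM,
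\]
where $M$ is a martingale whose quadratic variation grows at rate at most $C/N$, and
\[
f^a=\av{(\mathcal AS+\bar u^aS')(X^a)}-\E(\mathcal AS+\bar u^aS')(\bar X^{a,j}).
\]
Let $q=(|v|_\circ^2+1/N)^{1/2}$. While $\Lambda_t=\bar\Lambda$, It\^o's formula and \eqref{dissipative} give
\[
dq\le\big(-cKq+CKN^{-1/2}+C|f|\big)dt+dM',
\]
where $M'$ is a martingale with the same bound on its quadratic variation.

We integrate this from $n_0=(n_1-N)^+$ to $t\in[n_1,n_1+1]$, on the event that $\Lambda=\bar\Lambda$ throughout. The complement has probability at most $CN^{-2}$, and $v$ is bounded. The initial term is $O(N^{-1/2})$ in $L^4$, whether $n_0=0$ or $n_1-n_0=N$. Integration by parts bounds the stochastic convolution by $C\sum_{n\le n_1}e^{-c(n_1-n)}\osc_{[n,n+1]}M'$, which is also $O(N^{-1/2})$ in $L^4$. Hence
\begin{equation}\label{fast}
[v]_4\le CN^{-1/2}+CK^{-1}[f]_4.
\end{equation}

\emph{Step 3: closing the loop.} Let $\mathsf D=\sum_a[\av{|X^a-\bar X^a|}]_4$, which is finite by Lemma \ref{confinement}. Fix $T_0\ge1$ and take $K\ge T_0$. On the initial layer $[0,T_0/K]$, the monotonicity of $b_0$, Gronwall's lemma and Lemma \ref{sampling} bound the supremum of $\av{|X^a-\bar X^a|}$ in $L^4$ by $C(T_0)N^{-1/2}$. After this layer, $|\bar u|\le C+CKe^{-cT_0}$ by \eqref{ubar}. Using Lemma \ref{sampling} again,
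\[
[f]_4\le C\big(1+Ke^{-cT_0}\big)\mathsf D+C(T_0)KN^{-1/2}.
\]
We insert this in \eqref{fast} and apply \eqref{corebound} to each population:
\[
\mathsf D+[v]_4\le C\big(K^{-1}+e^{-cT_0}\big)\mathsf D+C(T_0)N^{-1/2}.
\]
Choose $T_0$ and then $K_0$ so that the coefficient of $\mathsf D$ on the right is at most $\frac12$. Then $[v]_4\le CN^{-1/2}$, and (i) follows from \eqref{corebound}.

For (ii), the estimate \eqref{ubar} gives $|\bar m-\rho|\le C/K$ and $|\bar u|\le C$. Along a sequence $K\to\infty$, the inputs $\bar u$ converge weakly-$*$ to a bounded function, and their primitives converge locally uniformly. So $\bar X$ converges pathwise to a solution $Y$ with the required activities.

Any solution with a bounded input is $\Gamma$-confined for the maximum norm and some $\Gamma$. We may therefore apply \eqref{corebound} with $Y$ in place of $\bar X$. Since $[m-\rho]_4\le C(N^{-1/2}+K^{-1})$, this proves the estimate in (ii). It applies to any other such solution, with a constant depending on the size of its input. Letting $N,K\to\infty$ gives uniqueness.
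\end{proof}

For $K=\sqrt N$ and a balanced start, the excitatory and the inhibitory input to each neuron are both of order $\sqrt N$. Theorem \ref{balanced} shows that the neurons nevertheless follow the independent processes $Y^{a,j}$, with mean square error $O(1/N)$ at all times.

\begin{thebibliography}{99}
\bibitem{AL} M. Arnese and D. Lacker, {\em Sharp propagation of chaos for mean field Langevin dynamics, control, and games}, arXiv:2603.10988.
\bibitem{CGM} P. Cattiaux, A. Guillin, and F. Malrieu, {\em Probabilistic approach for granular media equations in the non-uniformly convex case}, Probab. Theory Related Fields, 140 (2008), pp. 19-40.
\bibitem{CC} S. Chan-Ashing and Q. Cormier, {\em Metastable confinement of particle systems near linearly stable McKean-Vlasov equilibria}, arXiv:2610.13655.
\bibitem{CRW} F. Chen, Z. Ren, and S. Wang, {\em Uniform-in-time propagation of chaos for mean field Langevin dynamics}, arXiv:2212.03050.
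\bibitem{CL} L. Colombani and P. Le Bris, {\em Propagation of chaos in mean field networks of FitzHugh-Nagumo neurons}, arXiv:2206.13291.
\bibitem{Co} Q. Cormier, {\em On the stability of the invariant probability measures of McKean-Vlasov equations}, arXiv:2201.11612.
\bibitem{DT} F. Delarue and A. Tse, {\em Uniform in time weak propagation of chaos on the torus}, arXiv:2104.14973.
\bibitem{DEGZ} A. Durmus, A. Eberle, A. Guillin, and R. Zimmer, {\em An elementary approach to uniform in time propagation of chaos}, Proc. Amer. Math. Soc., 148 (2020), pp. 5387-5398.
\bibitem{Gr} S. Grossberg, {\em Competition, decision, and consensus}, J. Math. Anal. Appl., 66 (1978), pp. 470-493.
\bibitem{GS} Y. Guo and W. A. Strauss, {\em Instability of periodic BGK equilibria}, Comm. Pure Appl. Math., 48 (1995), pp. 861-894.
\bibitem{HM} M. Hairer and J. C. Mattingly, {\em Yet another look at Harris' ergodic theorem for Markov chains}, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011, pp. 109-117.
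\bibitem{HN} D. Han-Kwan and T. T. Nguyen, {\em Instabilities in the mean field limit}, J. Stat. Phys., 162 (2016), pp. 1639-1653.
\bibitem{Is} A. Isidori, {\em Nonlinear Control Systems}, 3rd ed., Springer, 1995.
\bibitem{LL} D. Lacker and L. Le Flem, {\em Sharp uniform-in-time propagation of chaos}, Probab. Theory Related Fields, 187 (2023), pp. 443-480.
\bibitem{Le} J. J. Levin, {\em Resolvents and bounds for linear and nonlinear Volterra equations}, Trans. Amer. Math. Soc., 228 (1977), pp. 207-222.
\bibitem{MV} J. MacLaurin and P. Vilanova, {\em The hydrodynamic limit of neural networks with balanced excitation and inhibition}, preprint, 2024.
\bibitem{Ma} F. Malrieu, {\em Logarithmic Sobolev inequalities for some nonlinear PDE's}, Stochastic Process. Appl., 95 (2001), pp. 109-132.
\bibitem{QT} C. Qui\~ninao and J. Touboul, {\em Balanced dynamics in strongly coupled networks}, preprint, 2025.
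\bibitem{SMT} J. Salhi, J. MacLaurin, and S. Toumi, {\em On uniform propagation of chaos and application}, arXiv:1503.07807.
\bibitem{Sz} A.-S. Sznitman, {\em Topics in propagation of chaos}, Lecture Notes in Mathematics 1464, Springer, 1991, pp. 165-251.
\bibitem{Ta} A. Tannenbaum, {\em Feedback stabilization of linear dynamical plants with uncertainty in the gain factor}, Internat. J. Control, 32 (1980), pp. 1-16.
\bibitem{To} J. Touboul, {\em Mean-field equations for stochastic firing-rate neural fields with delays: derivation and noise-induced transitions}, arXiv:1108.2407.
\bibitem{VS} C. van Vreeswijk and H. Sompolinsky, {\em Chaos in neuronal networks with balanced excitatory and inhibitory activity}, Science, 274 (1996), pp. 1724-1726.
\bibitem{Ve} A. Yu. Veretennikov, {\em On ergodic measures for McKean-Vlasov stochastic equations}, in Monte Carlo and Quasi-Monte Carlo Methods 2004, Springer, 2006, pp. 471-486.
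\bibitem{WC} H. R. Wilson and J. D. Cowan, {\em Excitatory and inhibitory interactions in localized populations of model neurons}, Biophys. J., 12 (1972), pp. 1-24.
\end{thebibliography}
\end{document}
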